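# An Exact Barrier for Defending a Point or a Ball with a Slow Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker of unit speed tries to reach a static target guarded by one defender of speed $\nu<1$ and capture radius $r$. For a point target in the plane, Das, Dorothy, Bell and Shishika constructed a barrier numerically, assuming a conjecture on the smoothness of optimal paths. We determine the barrier exactly and unconditionally, in every dimension $n\ge2$ and for every ball target of radius $0\le a<r/(1-\nu)$. Balls of radius above $r/(1-\nu)$ cannot be defended. For a point target, the winning regions are described by two elementary inequalities. At every state off the barrier we give a winning strategy that does not use the opponent's current velocity. We also prove the smoothness conjecture for barrier trajectories, and find the values of two games of degree.

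## I. Introduction

Target-defense games, which go back to Isaacs [1], ask whether an attacker can reach a target without being captured. If the defenders are at least as fast as the attacker, the answer can be read off from the attacker's dominance region [2]–[5]. Ivanov and Koshkin [5] note that the description of the winning positions is open without this speed assumption.

Against a slower defender, the attacker can slide around the capture disk. Such constrained arcs were found by Hagedorn and Breakwell [6], and they are not accounted for by the straight-line dominance region [7]. A defender that heads straight for the target is considered in [8]. Fu and Liu [9] show that a small planar target can be protected by orbiting it, and they construct a barrier from two-stage trajectories.

The closest work is that of Das, Dorothy, Bell and Shishika [10], on a point target in the plane. They obtain the defender's heading on the constrained arc (Phase-II) by numerical minimization. They attach the approach (Phase-I) to this arc using a smoothness property, stated as their Conjecture 1. Their security strategies [10, Theorems 3 and 4] depend on that conjecture, and their attacker uses the defender's current heading.

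We improve this result in three ways. First, we give the point-target barrier in closed form and prove it without the conjecture or knowledge of the opponent's current heading (Theorem 4). The conjecture itself follows for barrier trajectories (Theorem 1). Second, we find the winner at all states off the barrier, in every dimension $n\ge2$ and for ball targets of every radius other than $r/(1-\nu)$ (Theorems 2 and 3). Third, we solve two games of degree, a direction left open in [10]. Their payoffs are the closest approach to the target and the clearance from the defender (Theorem 5).

Our method is a linear change of variables that produces an equal-speed game outside a ball. The identity behind it is the one underlying the Apollonius circle [1], [3]. The involute function $F$ below is known from circular perimeter defense and the lady in the lake [11], [12]. The defender's strategy is the extremal aiming of Krasovskii and Subbotin [13], verified through normal vectors as in [14]. The radius $r/(1-\nu)$ arises from matching angular speeds, as in the orbiting defense of [9], and we do not claim that threshold as new.

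Section II states the game and Section III introduces the coordinates. Section IV constructs the candidate barrier and its trajectories. Section V proves the security strategies, and Section VI gives an example.

## II. Problem Formulation

The attacker and the defender move in $\mathbb R^n$, $n\ge2$, along Lipschitz paths with
$$|\dot x_A|\le1,\qquad |\dot x_D|\le\nu,\qquad 0<\nu<1 .$$
As in [10], let $R=|x_A-x_D|$, $\rho_A=|x_A|$ and $\rho_D=|x_D|$. Capture means $R<r$, where $r>0$, and initially $R\ge r$. The target is the closed ball of radius $a\ge0$ about the origin. The attacker wins if $\rho_A(t)\le a$ at some time $t$ with no capture on $[0,t]$. Otherwise the defender wins. For $a=0$, the game in [10] also stops in the defender's favor when $\rho_D=r$; Theorem 4 covers this rule too.

A *strategy* fixes times $0=t_1<t_2<\cdots$ tending to infinity, and determines the player's motion on $[t_j,t_{j+1}]$ from the two paths on $[0,t_j]$. A winning strategy must succeed against every path of the opponent. Our strategies use full speed, so they also apply to the constant-speed model of [10]. We write $\hat x=x/|x|$.

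## III. Equal-Speed Coordinates

Define
$$z=\frac{x_A-x_D}{r},\qquad y=\frac{\nu x_A-x_D/\nu}{r},\qquad \ell=\frac{(1-\nu^2)a}{r}. \tag{1}$$
Let $p=|z|$ and $q=|y|$. Let $\theta\in[0,\pi]$ be the angle between $z$ and $y$, with $\theta=\pi/2$ if $y=0$. (This is not the angle called $\theta$ in [10].) The inverse map is
$$x_A=\frac{r(z-\nu y)}{1-\nu^2},\qquad x_D=\frac{\nu r(\nu z-y)}{1-\nu^2}. \tag{2}$$
The attacker must therefore achieve $f:=|z-\nu y|\le\ell$ while keeping $p\ge1$. A covector with components $(\xi_z,\xi_y)$ has original components given by
$$r\xi_A=\xi_z+\nu\xi_y,\qquad r\xi_D=-\xi_z-\xi_y/\nu. \tag{3}$$

**Lemma 1.**

1. $|\xi_A|\le\nu|\xi_D|$ if and only if $|\xi_z|\le|\xi_y|$.
2. An attacker who knows the current $\dot x_D$ can steer $z$ along any prescribed curve with Lipschitz unit tangent, in such a way that $|\dot z|\ge(1-\nu)/r$ and $|\dot y|\le|\dot z|$.

*Proof.* Expanding (3) and (1) gives
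$$r^2(|\xi_A|^2-\nu^2|\xi_D|^2)=(1-\nu^2)(|\xi_z|^2-|\xi_y|^2),$$
$$r^2(|\dot z|^2-|\dot y|^2)=(1-\nu^2)(|\dot x_A|^2-|\dot x_D|^2/\nu^2).$$
The first identity proves part 1. For part 2, let $\Gamma(\sigma)$ be the curve, parametrized by arclength. Set $\dot x_A=\dot x_D+\lambda\Gamma'(\sigma)$, where $\lambda\ge1-\nu$ is the positive solution of $|\dot x_A|=1$. The equation $r\dot\sigma=\lambda$ is Lipschitz in $\sigma$, so it has a unique solution. The second identity gives $|\dot y|\le|\dot z|$. ∎

Knowledge of $\dot x_D$ will be removed in the proof of Theorem 3.

## IV. The Blocking Game

In this section $a<r/(1-\nu)$, that is, $0\le\ell<1+\nu$, and $p\ge1$.

### A. The Critical Angle

For $h\in[0,1]$ put
$$k=\sqrt{1-h^2},\qquad m=\sqrt{\nu^{-2}-h^2},\qquad c=\sqrt{p^2-h^2}.$$
Define $L(h)$ and $\chi(h)$ by
$$
\begin{array}{llll}
\text{(a)}& L=k-m+\ell/\nu, & \chi=\arcsin h-\arcsin\nu h, & \text{if }\ell\le\nu(k+m),\\
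\text{(b)}& L=2k, & \chi=\theta_\ell-2\arccos h, & \text{if }\ell\ge\nu(k+m),
\end{array}
$$
where $\theta_\ell=\arccos\frac{1+\nu^2-\ell^2}{2\nu}$.

Case (a) holds near $h=0$, and there is at most one switch as $h$ increases. At the switch, $\cos\theta_\ell=\nu(h^2-km)$, so $\theta_\ell=\pi-\arcsin h-\arcsin\nu h$ and the two definitions agree. In each case
$$h\chi'+L'=0. \tag{4}$$
Also, $\chi$ increases from $0$ to $\chi(1)\ge\arccos\nu$, and $L\le2k$. Set
$$N(h)=\sqrt{h^2+(L-c)^2},\qquad s_0=L(0)-p=1-p+\frac{\ell-1}{\nu}.$$
Then $N(0)=|s_0|$. Since $L(1)\le0$, we also have $N(1)\ge p$.

The *critical angle* $\Theta(p,q)$ is defined as follows.

- If $N(0)<q\le N(1)$, choose $h$ with $N(h)=q$ and put $s=L-c$.
- If $q>N(1)$, put $h=1$ and $s=-\sqrt{q^2-1}$.

In both cases $q^2=s^2+h^2$ and $\omega:=L-c-s\ge0$. We set
$$\Theta=\chi+\omega+\arctan\frac ch+\arctan\frac sh. \tag{5}$$
For $q\le N(0)$, the value of $\Theta$ is given by this table.

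| | $s_0<0$ | $s_0=0$ | $s_0>0$ |
|---|---|---|---|
| $q=N(0)$ | $0$ | $\pi/2$ | $\pi$ |
| $q<N(0)$ | $-\infty$ | does not occur | $+\infty$ |

Let $F(x)=\sqrt{x^2-1}-\arctan\sqrt{x^2-1}$ for $x\ge1$. When $h=1$, formula (5) becomes
$$\Theta=F(q)-F(p)+\begin{cases}\ell/\nu-F(1/\nu),&\ell\le\sqrt{1-\nu^2},\\ \theta_\ell,&\ell\ge\sqrt{1-\nu^2}.\end{cases} \tag{6}$$

**Lemma 2.**

1. $N$ is nondecreasing. If $p>1$, then $N'>0$ for $0<h<1$ in both cases (a) and (b).
2. $\Theta$ does not depend on the choice of $h$. It is $C^1$ on $\Omega=\{p>1,\ q>N(0)\}\cup\{q>N(1)\}$, where
$$h\,d\Theta=-\frac cp\,dp-\frac sq\,dq. \tag{7}$$
3. If $q>N(0)$, then $\Theta\ge0$, strictly when $p>1$. If also $q\le N(1)$, then $\Theta<\pi$.
4. The sets $\{\theta>\Theta\}$ and $\{\theta<\Theta\}$ are relatively open in the variables $(z,y,\ell)$.

*Proof.* Write $\tau=c-k\ge0$, which is positive when $p>1$.

(1) Put $s=L-c$. In case (a),
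$$\frac{(N^2)'}{2h}=1+s\Big(\frac1m-\frac1k+\frac1c\Big),\qquad -m-\tau\le s\le k .$$
The right side is affine in $s$. At $s=k$ it equals $k/m+k/c>0$. At $s=-m-\tau$ it equals
$$\tau\Big(\frac{m+\tau}{k(k+\tau)}-\frac1m\Big)\ge\tau\Big(\frac1k-\frac1m\Big).$$
Since $m>k$, the claim follows in case (a). In case (b), $(N^2)'/(2h)=2\tau^2/(kc)$.

(2) If $x^2+h^2=\varrho^2$, then $h\,d\arctan(x/h)=dx-x\,d\varrho/\varrho$. Apply this to both arctangents in (5). When $\omega=0$, we have $d(c+s)=L'dh$, and (4) gives (7). When $h=1$, we have $d\omega=-d(c+s)$, which again gives (7).

In particular, for fixed $p$, the expression (5) is constant on any interval of roots of $N(h)=q$. For $p>1$, the root depends continuously on $(p,q)$, and smoothly within each case. The gradient (7) is continuous across the smooth curves separating the cases, so $\Theta$ is $C^1$. For $q>N(1)$, formula (6) is $C^1$ up to $p=1$, because $F'(x)=\sqrt{1-x^{-2}}$.

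(3) Let $q\le N(1)$. In case (a), $\chi=\arctan(m/h)-\arctan(k/h)$ and $s\ge-m-\tau$. Hence
$$\Theta\ge\Big[\arctan\frac{k+\tau}h-\arctan\frac kh\Big]-\Big[\arctan\frac{m+\tau}h-\arctan\frac mh\Big].$$
By strict concavity this is nonnegative, and positive if $\tau>0$. The bound $s\le k$ gives $\Theta<\chi+\pi/2+\arccos h<\pi$.

In case (b), $c=k+\tau$ and $s=k-\tau$. The sum of the arctangents in (5) then lies in $[0,2\arccos h]$, so $0<\chi\le\Theta\le\theta_\ell<\pi$. The lower bounds extend to $q>N(1)$ because (6) increases with $q$.

(4) We first show that $\Theta$ is continuous in $(p,q,\ell)$ on $\{q\ge N(0),\ q>0\}$. Along a convergent sequence we may assume that $h$ converges, taking $h=0$ when $q=N(0)$. If the limit is $0$, then $s\to s_0\ne0$ and $\Theta$ tends to the tabulated value. If the limit is positive, use the continuity of (5) and its constancy on intervals of roots. If such an interval reaches $h=0$, the constant is again the tabulated value.

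The region where $\Theta=-\infty$ meets this set along $\Theta=0$, and the region where $\Theta=+\infty$ meets it along $\Theta=\pi$. Both strict inequalities are therefore stable under perturbation. The remaining states, with $q=s_0=0$, satisfy neither. ∎

### B. Barrier Trajectories

Let $q>N(0)$. Identify a plane containing $z$ and $y$ with $\mathbb C$, so that $y$ lies at the counterclockwise angle $\theta$ from $z$. Define unit vectors $u,w$ by
$$z=u(-c-ih),\qquad y=w(s-ih). \tag{8}$$
The angle from $u$ to $w$ is $\gamma=\theta-\arctan(c/h)-\arctan(s/h)$. Let $K=\theta-\Theta$. For $0<\theta<\pi$ we have $\nabla_z\theta=-i\hat z/p$ and $\nabla_y\theta=i\hat y/q$. On $\Omega$, equation (7) therefore gives
$$h\nabla_zK=-u,\qquad h\nabla_yK=w. \tag{9}$$

Now suppose $\theta=\Theta$, so that $\gamma=\chi+\omega$. The *extremal* from this state is the following motion, in which both points have unit speed. The point $y$ moves in the fixed direction $w$. The point $z$ moves in the direction $u$ until $p=1$. If $\omega>0$, then $h=1$ and $z$ arrives tangentially. It then follows the unit circle counterclockwise for a length $\omega$.

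The representation (8) persists, with $h$ constant and $u$ the current direction of $z$. On the straight part, $c+s$ and $\gamma$ are constant. On the circle, $c=0$, and $\omega$ and $\gamma$ decrease at unit rate. The angle from $z$ to $y$ is thus always given by (5). It stays in $[0,\pi]$ by Lemma 2(3), using for $\omega>0$ that its derivative is $q^{-2}-p^{-2}\le0$. So $\theta=\Theta$ throughout. At the end,
$$c=k,\qquad s=L-k,\qquad \gamma=\chi.$$

**Lemma 3.** Along an extremal, $f$ is nonincreasing and its final value is $\ell$. Moreover, $f\ge\ell$ at every state with $\theta\ge\Theta$.

*Proof.* In case (a), the final state satisfies
$$z=-u(k+ih)=-\nu w(m+ih),\qquad \nu y-z=\ell w. \tag{10}$$
In case (b), it has $p=q=1$ and $\theta=\theta_\ell$. Either way $f=\ell$. By (8), the derivative of $f^2/2$ along the extremal is
$$(z-\nu y)\cdot(u-\nu w)=-c(1-\nu\cos\gamma)+\nu s(\nu-\cos\gamma). \tag{11}$$

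If $\omega=0$, both paths are straight and $f^2$ is convex, so it suffices to check the sign of (11) at the end. In case (a) it equals $\ell(\nu-\cos\chi)\le0$, because $\cos\chi=\nu(km+h^2)\ge\nu$. In case (b) it equals $-(1-\nu^2)k\le0$.

If $\omega>0$, then $s\le L(1)\le0$ throughout. The angle $\gamma$ starts below $\theta+\pi/2\le3\pi/2$ and decreases to $\chi(1)\ge\arccos\nu$. Hence $\cos\gamma\le\nu$, and (11) is nonpositive.

For fixed $p$ and $q$, the distance $f$ increases with $\theta$. This proves the last claim when $q>N(0)$. If $q\le N(0)$ and $\theta\ge\Theta$, then either $q\le-s_0$, or $q=s_0>0$ and $\theta=\pi$. In both cases $f\ge p+\nu s_0=\ell+(1-\nu)(p-1)\ge\ell$. ∎

### C. Entering Phase-II

As usual on a barrier, we call a pair of headings optimal if the attacker's minimizes $\dot K$ and the defender's maximizes it.

**Theorem 1 (Smooth transition).** Let $p>1$, $q>N(0)$ and $\theta=\Theta<\pi$. The optimal headings are unique and equal
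$$v_A=\frac{u-\nu w}{|u-\nu w|},\qquad v_D=\frac{\nu u-w}{|\nu u-w|}. \tag{12}$$
They generate the extremal, up to a change of time. Both players move straight until $R=r$. If $q>N(1)$, an arc with $R=r$ follows, and both headings are continuous at its start. Otherwise there is no such arc.

*Proof.* By (3) and (9), $rh\nabla_AK=-(u-\nu w)$ and $\nu rh\nabla_DK=\nu u-w$. The right sides have the same norm $\mu>0$. This gives (12), and substitution in (1) yields
$$(\dot z,\dot y)=\frac{1-\nu^2}{r\mu}\,(u,w).$$
Along the extremal, $w$ is constant. The vector $u$ is constant until $p=1$ and then rotates continuously through the angle $\omega$, which is positive exactly when $q>N(1)$. ∎

The next section shows that $\theta=\Theta$ is the barrier. Theorem 1 thus proves Conjecture 1 of [10] for barrier trajectories. If $\theta=\Theta=\pi$ and $q>N(1)$, the same description holds once a plane has been chosen.

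## V. Barrier and Security Strategies

### A. Barrier Surface

For $a<r/(1-\nu)$, define the following subsets of $\{p\ge1\}$:
$$\mathcal R_D=\{\theta>\Theta\},\qquad \mathcal B=\{\theta=\Theta\},\qquad \mathcal R_A=\{\theta<\Theta\}.$$
The set $\mathcal B$ has measure zero, and $W=\mathcal R_D\cup\mathcal B$ is closed. Call $\xi$ a *normal* to $W$ at $X\in W$ if $\xi\cdot(X'-X)\le o(|X'-X|)$ as $X'\to X$ in $W$. The next lemma includes the singular, collinear states.

**Lemma 4.** Let $\xi\ne0$ be a normal to $W$ at a state with $p>1$. Then $|\xi_A|\le\nu|\xi_D|$. If also $q>p$, then $v=-\xi_D/|\xi_D|$ satisfies
$$v\cdot(\nu z-y)\le-\tfrac12(1-\nu)(q-p). \tag{13}$$

*Proof.* The state lies in $\mathcal B$, since $\mathcal R_D$ is open. By Lemma 1, the first claim amounts to $|\xi_z|\le|\xi_y|$.

*Case 1: $q>N(0)$ and $\theta<\pi$.* Here $\theta>0$ by Lemma 2(3). By (9), $(\xi_z,\xi_y)$ is a positive multiple of $(u,-w)$.

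*Case 2: $q>N(0)$ and $\theta=\pi$.* Lemma 2(3) gives $q>N(1)\ge p$. Hence $\Theta_p=-\sqrt{1-p^{-2}}$ and $\Theta_q=\sqrt{1-q^{-2}}$. Let $\Pi$ be the orthogonal projection onto $z^\perp$. After a displacement $(dz,dy)$, the angle $\pi-\theta$ equals $|\Pi(dz/p+dy/q)|$ to first order. So all directions in the nonempty convex cone
$$|\Pi(dz/p+dy/q)|+\Theta_p\,\hat z\cdot dz+\Theta_q\,\hat y\cdot dy<0$$
enter $W$. The normal lies in the polar cone, so it is a positive multiple of
$$(b/p+\Theta_p\hat z,\ \ b/q+\Theta_q\hat y),\qquad b\perp z,\quad |b|\le1 .$$
For this vector, $|\xi_y|^2-|\xi_z|^2=(1-|b|^2)(p^{-2}-q^{-2})\ge0$. When $|b|=1$, it is the vector $(u,-w)$ of the oriented plane spanned by $z$ and $b$.

*Case 3: $q=-s_0>0$ and $\theta=0$.* Locally, $W$ contains the smooth domain $q\le p-L(0)$, whose boundary passes through the state. So the normal is a positive multiple of $(-\hat z,\hat y)$. This is $(u,-w)$ with $h=0$, $c=p$ and $s=-q$ in (8).

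*Case 4: $q=s_0\ge0$.* The state lies on the graph of $z\mapsto z-L(0)\hat z$, which is locally contained in $\mathcal B$. The derivative $J$ of this map is symmetric, with eigenvalues $1$ and $1-L(0)/p$. Since $1<p\le L(0)<2$, we have $\|J\|\le1$. The normal annihilates the tangent space of the graph, so $\xi_z=-J\xi_y$. This completes the first claim.

Now let $q>p$, which excludes Case 4. Then $|s|>c$ and $s\le2k-c\le c$, so $s<0$. By (8),
$$
\begin{aligned}
(\nu u-w)\cdot(\nu z-y)&=-\nu^2c+s-\nu(s-c)\cos\gamma\\
&\le-(1-\nu)(|s|-\nu c)\le-(1-\nu)(q-p).
\end{aligned}
$$
The last step uses $|s|-c=(q^2-p^2)/(|s|+c)\ge q-p$. In Cases 1–3, $-\xi_D$ is a positive multiple of a convex combination of vectors $\nu u-w$. Such a combination has norm at most $2$, which gives (13). ∎

### B. Security Strategies

**Theorem 2 (Defender win scenario).** If $a<r/(1-\nu)$ and $\theta>\Theta$, the defender has a winning strategy. It uses only the positions at the sampling times.

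*Proof.* By Lemma 2(4), the initial state still satisfies $\theta>\Theta$ for some nearby capture radius $r'<r$ and target radius $a'>a$. Form $W$ with these radii, as a closed set of points $X=(x_A,x_D)$. Choose $\delta>0$ with $3\delta<r-r'$ and $2\delta<a'-a$, and let $t_{j+1}-t_j=\delta/j$.

At time $t_j$, the defender finds a nearest point $\bar X\in W$ and sets $\xi=X(t_j)-\bar X$, which is a normal at $\bar X$. Until $t_{j+1}$ it moves at speed $\nu$ with the following constant heading:

- $-\xi_D/|\xi_D|$, if $\xi_D\ne0$;
- toward the origin otherwise, or any heading if $x_D=0$.

Suppose that $R(t_j)\ge r$ and $|\xi|\le2\delta$. The players' distance at $\bar X$ then exceeds $r'$, so Lemma 4 applies. For $t_j\le t\le t_{j+1}$,
$$
\begin{aligned}
|X(t)-\bar X|^2&\le|\xi|^2+2(t-t_j)(|\xi_A|-\nu|\xi_D|)+2(t-t_j)^2\\
&\le|\xi|^2+2\delta^2/j^2 .
\end{aligned}
$$
We have $X(0)\in W$ and $\sum_j2/j^2<4$. By induction, the state stays within $2\delta$ of $W$ as long as there has been no capture. Lemma 3 gives $\rho_A\ge a'$ on $W$. Hence $\rho_A(t)\ge a'-2\delta>a$. ∎

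**Theorem 3 (Attacker win scenario).** Suppose that $a<r/(1-\nu)$ and $\theta<\Theta$, or that $a>r/(1-\nu)$. Then the attacker has a strategy that reaches the target in finite time and keeps $R>r$ for $t>0$.

*Proof.* In Steps 1–4 the attacker knows $\dot x_D$ and only needs $R\ge r$.

*Step 1: Direct wins.* Let $\mathcal F$ be the relatively open set of states satisfying at least one of the following conditions.

- (F1) $|\hat z-\nu y|+\nu(p-1)<\ell$.
- (F2) $x_A\ne0$ and $-\hat x_A\cdot\hat z>\nu$.
- (F3) For some target point $P$, all $x\in[x_A,P]$ satisfy $|x-x_D|>r+\nu|x-x_A|$.

Under (F1), steering $z$ radially to $\hat z$ wins by Lemma 1. Under (F2), a straight run to the origin wins, because the component of $x_A-x_D$ along the initial $\hat z$ increases. Under (F3), a straight run to $P$ wins.

We claim that
$$\theta=0\ \text{ and }\ \nu q>\nu(p-1)+1-\ell\quad\Longrightarrow\quad(z,y)\in\mathcal F. \tag{14}$$
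If $\nu q>p$, then (F2) holds by (2). Otherwise $f=p-\nu q<\ell+(1-\nu)(p-1)$. For $p=1$ this is (F1). For $p>1$, the distance $d$ from $x_A$ to the target satisfies $(1+\nu)d<R-r$, which gives (F3).

*Step 2: The remaining states.* Let $a<r/(1-\nu)$. If $\ell>0$, use Lemma 2(4) to choose $\ell'\in(0,\ell)$ for which $\theta<\Theta$ still holds initially. If $\ell=0$, put $\ell'=0$. In Steps 2 and 3, the quantities of Section IV refer to $\ell'$, while $\mathcal F$ refers to $\ell$.

If $q\le s_0$, then $\ell'\ge1$, and the left side of (F1) is at most $\ell'<\ell$. So $q>s_0$ and $\Theta<\infty$ outside $\mathcal F$. We may assume that the initial state is outside $\mathcal F$, and write its value of $K$ as $-2\kappa<0$. Put
$$\mathcal C=\{K\le-\kappa\}\setminus\mathcal F .$$
Every state in $\mathcal C$ has the following properties.

- $q>N(0)$, because $q>s_0$ and $\Theta>0$.
- $\theta>0$, by (14) and $q>-s_0$.
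- If $p=1$, then $q>N(1)\ge1$. Otherwise the extremal from $(p,q,\Theta)$ has length zero, so $\theta<\Theta$ gives $f<\ell'$ by Lemma 3, and (F1) holds.

A limit of states in $\mathcal C$ is outside $\mathcal F$, so it has $q>s_0$ and $q\ge-s_0$. The continuity shown in Lemma 2(4) applies there, and hence $\mathcal C$ is closed.

Consequently, there is $q_*>1$ with $q\ge q_*$ on $\mathcal C\cap\{p=1\}$. On any bounded part of $\mathcal C$, the pair $(p,q)$ lies in a compact subset of $\Omega$, and $\theta$ is bounded away from zero. On such a part, the states with $h<1$ are also bounded away from $p=1$.

*Step 3: Circumnavigation.* From a state in $\mathcal C$, steer $z$ for a small length $\varepsilon$ in the direction $u$ of (8). If $\theta=\pi$, choose any plane. If $z$ touches the unit sphere, continue along the great circle. For small $\varepsilon$ this happens only when $h=1$, so the contact is tangential. Repeat until a step ends in $\mathcal F$.

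Let a step end at $(z',y')$. Then $z'=z+\varepsilon u+O(\varepsilon^2)$ and $|y'-y|\le\varepsilon$. Therefore
$$\angle(z',y)=\theta-\frac{h\varepsilon}{p^2}+O(\varepsilon^2),\qquad p'=p-\frac{c\,\varepsilon}{p}+O(\varepsilon^2).$$
By Cauchy–Schwarz and (7),
$$\angle(y,y')-\Theta_q(q'-q)\le\varepsilon\sqrt{q^{-2}+\Theta_q^2}+O(\varepsilon^2)=\frac\varepsilon h+O(\varepsilon^2).$$
The triangle inequality for angles now gives
$$K(z',y')-K(z,y)\le-\frac{h\varepsilon}{p^2}-\frac{c^2\varepsilon}{hp^2}+\frac\varepsilon h+o(\varepsilon)=o(\varepsilon), \tag{15}$$
uniformly on bounded parts of $\mathcal C$.

While $p>1$, the quantity $\sqrt{p^2-1}$ decreases at rate $c/\sqrt{p^2-1}\ge1$ per unit length. Once $p=1$, each step decreases $\theta$ by at least $\varepsilon-\varepsilon/(q_*-\varepsilon)$. So consecutive steps starting in $\mathcal C$ have total length at most a constant $S$, independent of small $\varepsilon$. They therefore stay in a bounded set fixed in advance.

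Choose $\varepsilon$ so small that the errors (15) over $S/\varepsilon$ steps total less than $\kappa$. Every step then ends in $\mathcal C$ or in $\mathcal F$. Thus $\mathcal F$ is reached after finitely many steps, and in finite time by Lemma 1.

*Step 4: Large targets.* Let $\ell>1+\nu$. First steer $z$ to the unit sphere. By (F1) and (14), the closed set $\{p=1\}\setminus\mathcal F$ contains no state with $q\le1$ or $\theta=0$. Small steps along great circles toward $\hat y$ therefore decrease $\theta$ at a fixed rate, as in Step 3, until $\mathcal F$ is reached.

*Step 5: Removing knowledge of $\dot x_D$.* We use a standard delay argument. During $[0,\delta]$, the attacker runs in the direction $\hat z(0)$, so that $R(t)\ge R(0)+(1-\nu)t$.

Next consider the pair $(x_A(t+\delta),x_D(t))$, $t\ge0$, as a game with capture radius $r+\delta$. Its initial separation is at least $r+\delta$. For small $\delta$ it satisfies the hypothesis of the theorem, by Lemma 2(4) when $a<r/(1-\nu)$. The attacker plays Steps 1–4 in this game. This uses the defender's path only with delay $\delta$, so it is a strategy with $t_{j+1}-t_j=\delta$. The true separation is at least $r+\delta-\nu\delta>r$. ∎

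### C. The Point Target

For a point target, the auxiliary root $h$ can be eliminated.

**Theorem 4 (Closed-form barrier).** Let $a=0$. If $\rho_D-r<\nu\rho_A$, the defender wins. Otherwise $q\ge1/\nu$, and we set
$$\Phi=\theta+F(p)+F(1/\nu)-F(q).$$

- If $\Phi>0$, the defender wins.
- If $\Phi<0$ and $\rho_D-r>\nu\rho_A$, the attacker wins.

In its winning cases, the defender can force capture or $\rho_D\le r$ in finite time. In the attacker's winning case, $\rho_D>r$ until the attacker arrives.

*Proof.* If $\rho_D-r<\nu\rho_A$, a straight run to the origin covers the target before the attacker can arrive. For the other states, (2) gives
$$G:=\frac{\rho_D-\nu\rho_A}{r}=\frac{\nu(q^2-p^2)}{|\nu z-y|+|z-\nu y|}\ge1 .$$
The denominator is at least $(1-\nu)(p+q)$. Hence
$$q\ge p+1/\nu-1=N(0), \tag{16}$$
with strict inequality if $G>1$. For such $p$ and $q$, the function $G$ strictly decreases with $\theta$.

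Put $\Theta_1=F(q)-F(p)-F(1/\nu)$. For $q\ge N(1)$ we have $\Theta=\Theta_1$. For $N(0)<q<N(1)$ we have $p>1$ and $s<0$, so (7) gives $\Theta_q=\sqrt{h^{-2}-q^{-2}}\ge F'(q)$. Thus $\Theta\le\Theta_1$ for all $q\ge N(0)$. If $\Phi>0$, Theorem 2 therefore applies.

Suppose that $\Phi<0$ and $G>1$. If $q\ge N(1)$, then $\theta<\Theta$ directly. Otherwise, take the barrier state with the same $p$ and $q$. By Theorem 1 and (10), its players run straight at full speed to a final state with $x_A=0$ and $x_D=-rz$. There $\nu u-w=\nu(m-k)z$, so the defender's run is also aimed at the origin. Hence $G=1$ at that barrier state, and $G>1$ implies $\theta<\Theta$. Theorem 3 applies in both cases.

Against the strategy of Theorem 3, the defender cannot attain $\rho_D\le r$. If it could, it could stop there, and the attacker could not arrive with $R>r$.

It remains to show that the defender finishes in finite time when $\Phi>0$. It follows Theorem 2 until a sampling time with $G<1$, and then runs to the origin. At all earlier sampling times, (16) holds and $\rho_D\ge r$. By (13) and (2), for small $\delta$ its heading $v$ then satisfies $v\cdot x_D\le-C$, with $C>0$ independent of $j$ and $\delta$. So $\rho_D^2$ decreases at a fixed positive rate until the switch or capture. One of these must occur in finite time. ∎

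**Remark 1.** The natural barrier lies on $\rho_D-r=\nu\rho_A$, and the envelope barrier lies on $\Phi=0$. The natural barrier is printed in [10] as $\rho_D=\nu\rho_A$. The term $r$ is needed, as the first case of Theorem 4 shows.

### D. Games of Degree

We say that a game has value $V$ if each player can guarantee $V$ up to an arbitrarily small error.

**Theorem 5 (Values).**

1. Let the attacker minimize, and the defender maximize, the infimum of $\rho_A$ before capture. At every state with $R\ge r$, the value is
$$V=\sup\{a\in[0,r/(1-\nu)):\ \theta>\Theta\}.$$
2. Remove the capture rule, and let $R(0)>0$. Let the attacker maximize, and the defender minimize, the least value of $R$ up to the attacker's arrival at the origin. The payoff is zero if it never arrives. The value is the supremum of the radii $r\in(0,R(0)]$ for which $\rho_D-r>\nu\rho_A$ and $\Phi<0$.

In both parts, $\sup\emptyset=0$.

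*Proof.* (1) Theorem 2 gives the defender's guarantee. If $V=r/(1-\nu)$, Theorem 3 gives the attacker's. Otherwise $\theta\le\Theta$ for $V<a<r/(1-\nu)$. By Theorem 3, it suffices to show that a fixed state cannot satisfy $\theta=\Theta$ on an interval of values of $\ell$.

The equation $q=N(0)$ holds for at most two values of $\ell$. After shrinking the interval, we may therefore assume that one of the following holds throughout.

- $h=1$. Then (6) is strictly increasing in $\ell$.
- $0<h<1$ and $p=1$. Then Lemma 3 forces $\ell=f$.
- $0<h<1$, $p>1$, and a single case (a) or (b) applies. By Lemma 2(1), $h$ is smooth in $\ell$. The calculation of (7) gives $h\,d\Theta/d\ell=h\,\partial_\ell\chi+\partial_\ell L>0$.

Each is a contradiction.

(2) Theorem 4 gives the attacker's guarantee at every radius in the stated set. Wherever $\rho_D-r\ge\nu\rho_A$, we have $q>p$, and so
$$\frac{\partial\Phi}{\partial r}=\frac{\sqrt{q^2-1}-\sqrt{p^2-1}}{r}>0 .$$
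Every $r\le R(0)$ above the supremum thus has $\rho_D-r<\nu\rho_A$ or $\Phi>0$. By Theorem 4, the defender can then hold the payoff below $r$. The payoff never exceeds $R(0)$. ∎

## VI. Example

Take $\nu=1/2$, $r=1$ and $a=0$. Place the attacker on the capture sphere, on the opposite side of the defender from the target, with $\rho_D>1$. Then $p=1$, $\theta=\pi$ and $q=(3\rho_D-1)/2$, so
$$\Phi=\frac{2\pi}3+\sqrt3-F(q).$$
The dominance-region test $\rho_D-r<\nu\rho_A$ certifies a defender win only for $\rho_D<3$. Theorem 4 puts the exact threshold at the root of $\Phi=0$, which is $\rho_D\approx3.868$. For $\rho_D=3.5$, Theorem 5 and (6) give the closest approach $V=\nu r\Phi/(1-\nu^2)\approx0.361$.

## VII. Conclusion

In the coordinates (1), the game against one slow defender is decided by comparing a single angle with the critical angle (5). This gives the barrier and security strategies for point and ball targets in all dimensions $n\ge2$, together with the values of two games of degree. We have not assigned a winner to states exactly on the barrier or for the borderline radius $a=r/(1-\nu)$. Targets without rotational symmetry and teams of slow defenders are also outside the scope of this paper.
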